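# Limits of Polynomial Design Under the Relaxed Compatibility Control Barrier–Lyapunov Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that sum-of-squares design of a relaxed compatible Control Lyapunov Function (CLF) and Control Barrier Function (CBF) can remain conservative at every degree. For the planar double integrator on a compact ball, we give a safety specification that is met by a relaxed compatible pair with a quadratic CLF and a smooth CBF. No relaxed compatible pair of real analytic functions meets it. Both facts persist under $C^1$-small perturbations of the drift that vanish at the origin. We then show that this obstruction disappears when the CLF may be piecewise polynomial. Suppose that the inputs are unconstrained and that the linearization along every trajectory is controllable. Take a smooth exponential CLF and a smooth strict CBF that are relaxed compatible through a smooth feedback, with the zero set of the CBF avoiding the origin and the boundary of the ball. Every such pair can be approximated by a relaxed compatible pair with a polynomial CBF and a piecewise polynomial CLF.

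## 1 Introduction

A Control Lyapunov Function (CLF) $V$ and a Control Barrier Function (CBF) $b$ can be combined in a quadratic program to obtain a safe controller [2]. Their inequalities need not admit a common input, and around a bounded obstacle they cannot be strictly compatible [3], [4]. Wang, Margellos and Papachristodoulou [1] therefore introduced *relaxed compatibility*, which asks only for a feedback with $\dot b\ge0$ and $\dot V\le0$ where $b=0$. They built a filter on this condition, gave a sum-of-squares (SOS) program for designing the pair, and proved the program sound. This leaves open whether raising the degrees recovers, up to an arbitrarily small margin, everything that relaxed compatibility permits.

Existing converse results suggest that it should. Sufficiently smooth exponentially stable systems have polynomial Lyapunov functions on bounded regions [5], and an SOS hierarchy is complete for finite-horizon safety verification [6]. Converse theorems for compatible pairs appear in [4], [7], and SOS formulations in [8], [9]. However, polynomial approximation relies on strict inequalities, and relaxed compatibility is intended for cases where these are unavailable.

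Several obstructions are also known. Polynomial Lyapunov functions can fail to exist globally [10], [11], and analytic ones can fail to exist at a degenerate equilibrium [12], [13]. Neither phenomenon affects an exponentially stable closed loop on a compact region. The topological conditions of [14] restrict barrier functions, but do not separate smooth ones from polynomial ones. Table 1 compares the closest examples with ours.

**Table 1.** Examples in which a smooth certificate exists but a standard function class contains none.

| Paper | Plant | Certificate | Class excluded | Location of obstruction |
|---|---|---|---|---|
| This work | Linear, controllable, and nearby drifts | Relaxed compatible pair | Analytic | Boundary of a bounded obstacle |
| [10] | Polynomial, autonomous | Global Lyapunov function | Polynomial | Infinity |
| [12], [13] | Polynomial, autonomous | Local Lyapunov function | Analytic | Degenerate equilibrium |

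In this work, we answer the question negatively for a point mass in the plane. Our specification forces every relaxed compatible pair to have a chaotic invariant set inside $\{b=0,\ V=c\}$ for some $c$. For analytic functions, this set is too thin to carry chaos. We also prove that, under controllability and regularity assumptions, allowing a piecewise polynomial CLF removes the gap.

The proofs use several classical ideas. Forcing chaos with a three-strand braid is familiar from fluid stirring [15], and our factor map is built as in Franks [16]. The zero-entropy argument is related to Young's theorem on surface flows [17], but must allow singular surfaces. An analogous gap between smooth and analytic first integrals is known for geodesic flows [18]. The positive result uses Jurdjevic–Quinn damping [19].

Section 2 collects definitions and tools. Section 3 presents the example, Section 4 the positive result, and Section 5 the consequence for SOS design. Section 6 concludes.

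## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal X\subset\mathbb R^n$ is a closed ball centred at the origin. Functions are defined on a neighbourhood of $\mathcal X$, and their norms are taken over $\mathcal X$. Smooth means $C^\infty$, and analytic means real analytic. We write
$$\mathcal B=\{x\in\mathcal X:b(x)\ge0\},\qquad \mathcal Z(b)=\{x\in\mathcal X:b(x)=0\}.$$
The Lie derivative of $w$ along a vector field $F$ is $Fw$. The topological entropy of a map $P$ is $\operatorname{ent}(P)$, and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Piecewise polynomial functions have finitely many semi-algebraic pieces.

### 2.2 Barrier and Lyapunov Certificates

We study systems
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m,\tag{1}$$
with $f,g$ smooth and $f(0)=0$.

**Definition 1.** A $C^2$ function $V$ is a *CLF* if $V>0$ on $\mathcal X\setminus\{0\}$ and some Lipschitz feedback $u_V$ gives $\dot V<0$ there. It is an *exponential CLF* if, in addition, $V(0)=0$ and $u_V$ can be chosen smooth, with $u_V(0)=0$, so that $V\ge\epsilon\|x\|^2$ and $\dot V\le-\epsilon\|x\|^2$ on $\mathcal X$ for some $\epsilon>0$.

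**Definition 2.** A $C^2$ function $b$ is a *strict CBF* if at each point of $\mathcal Z(b)$ some input gives $\dot b>0$.

By compactness and a partition of unity, a strict CBF admits a smooth feedback satisfying the usual inequality $\dot b\ge-Cb$ on $\mathcal B$.

**Definition 3 (Relaxed Compatibility).** A CLF $V$ and a $C^2$ function $b$ are *relaxed compatible* if there are $C>0$ and a Lipschitz feedback $u_b$, called a *witness*, under which
$$\dot b\ge-C|b|,\qquad \dot V\le C|b|\qquad\text{on }\mathcal X.\tag{2}$$

If $\mathcal Z(b)\subset\operatorname{Int}(\mathcal X)$ and $\nabla b\ne0$ on $\mathcal Z(b)$, then (2) is equivalent to the condition of [1], namely $\dot b\ge0$ and $\dot V\le0$ on $\mathcal Z(b)$. Indeed, both derivatives are Lipschitz, and the distance to $\mathcal Z(b)$ is $O(|b|)$.

Every solution of the SOS program in [1, Section 4] satisfies (2), even if $\nabla b$ vanishes somewhere on $\mathcal Z(b)$. This is because the program imposes $\dot b+\lambda_1b\ge0$ and $-\dot V-\lambda_2b\ge0$ with polynomial multipliers.

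### 2.3 Entropy, Braids and Analytic Sets

The first three lemmas record standard facts.

**Lemma 1.** (i) For continuous maps of compact metric spaces, a factor has entropy at most that of its extension. Equality holds if the fibres are finite [20].

(ii) A hyperbolic matrix $M\in SL_2(\mathbb Z)$ has a dense forward orbit on $\mathbb T^2$. For each finite $E\subset\mathbb T^2$, it has a compact invariant set of positive entropy disjoint from $E$.

*Proof of (ii).* The map $M$ is topologically mixing, and some power $M^r$ has a compact invariant set conjugate to the full two-shift [21]. For $j\ge1$, let $Y_j$ consist of the bi-infinite concatenations of the words $10^{2j}$ and $10^{2j+1}$. These subshifts are pairwise disjoint and have positive entropy. One of them misses the finite set $\bigcup_{0\le i<r}M^{-i}E$, and then $\bigcup_{0\le i<r}M^iY_j$ is the required set. ∎

Let $\mathbb P$ be the four-punctured sphere obtained from $\mathbb T^2$ by deleting the four fixed points of $\tau\mapsto-\tau$ and identifying $\tau$ with $-\tau$. A matrix $M\in SL_2(\mathbb Z)$ induces a homeomorphism $\bar M$ of $\mathbb P$.

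**Lemma 2** ([22, Chapters 2 and 9]). (i) Suppose that three distinct points $\zeta_j(\theta)\in\mathbb R^2$ move smoothly and $2\pi$-periodically, tracing the braid $\sigma_2^4\sigma_1^4$ or its mirror image. Then there is a continuous family of homeomorphisms
$$\Phi_\theta:\mathbb R^2\setminus\{\zeta_1(\theta),\zeta_2(\theta),\zeta_3(\theta)\}\to\mathbb P,\qquad 0\le\theta\le2\pi,$$
such that $\Phi_{2\pi}\Phi_0^{-1}$ is isotopic to $\bar M$ for a hyperbolic $M$.

(ii) A simple closed curve in $\mathbb P$ with two punctures on each side lifts to a non-contractible loop in $\mathbb T^2$.

Part (i) combines isotopy extension with the identification of the mapping class group of the thrice-punctured plane with $PSL_2(\mathbb Z)$. Under this identification,
$$\sigma_1\mapsto\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\sigma_2\mapsto\begin{bmatrix}1&0\\-1&1\end{bmatrix},$$
so the braid and its mirror image both have trace $-14$.

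**Lemma 3** ([23, Section 2]). A compact analytic set is a finite disjoint union of connected analytic submanifolds, called strata. If its dimension is at most one, then deleting finitely many points, called vertices, leaves finitely many disjoint, relatively open analytic arcs.

**Lemma 4.** Let $K\subset\mathbb R$ be compact, and let $P:K\to K$ be a homeomorphism that is monotone near each point. Then $\operatorname{ent}(P)=0$.

*Proof.* Call the intersection of $K$ with a real interval an *interval*. The inverse $P^{-1}$ is also locally monotone. Given $\varepsilon>0$, cut $K$ at $r$ places into intervals $J$ of diameter less than $\varepsilon$. Take these pieces so small that $P$ is monotone on $J$ and $P^{-1}$ is monotone on $K\cap\operatorname{conv}P(J)$. Then $P$ maps every interval contained in a piece onto an interval.

Group the points of $K$ according to the pieces they visit at times $0,\dots,k-1$. By induction, the images of these groups under $P^k$ are disjoint intervals. Each cut splits at most one of them, so there are at most $1+kr$ groups. Hence a $(k,\varepsilon)$-separated set has at most $1+kr$ points, and the entropy is zero. ∎

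## 3 A Specification Without Analytic Pairs

### 3.1 Problem statement and main example

Given a set $\Gamma$ of unsafe states and a set $\mathcal I$ of states to be certified, we seek a relaxed compatible pair satisfying
$$b\le0\ \text{ on }\Gamma,\qquad b>0\ \text{ on }\mathcal I.\tag{3}$$

**Example 1.** Let $x=(q,v)\in\mathbb R^2\times\mathbb R^2$, let $\mathcal X=\{\|x\|\le50\}$, and take
$$\dot x=(v,u)+d(x),\qquad u\in\mathbb R^2.\tag{4}$$
The perturbation $d$ is smooth, with $d(0)=0$ and $\|d\|_{C^1}\le\varepsilon_*$. Here $\varepsilon_*>0$ is a sufficiently small absolute constant. The case $d=0$ is the planar double integrator.

Write $q\wedge v=q_1v_2-q_2v_1$. On $\mathcal W=\{q\wedge v>0\}$, define analytic coordinates $(\theta,y,z,\omega)$, with $\theta$ taken modulo $2\pi$ and $y>-10$, by
$$q=(10+y)(\cos\theta,\sin\theta),\qquad z=\frac{\|q\|\,q^\top v}{q\wedge v},\qquad\omega=\frac{q\wedge v}{\|q\|^2}.$$
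For $d=0$ we have $\dot\theta=\omega$ and $\dot y=\omega z$. By compactness, for small $\varepsilon_*$ and every input,
$$\dot\theta>0\quad\text{on }\{x\in\mathcal X:q\wedge v\ge1\}.\tag{5}$$

Three closed tracks in the plane are given by
$$y_1(\theta)=-1,\qquad y_2(\theta)=\sin\theta+\sin3\theta,\qquad y_3(\theta)=1.$$
Put $\zeta_j=(y_j,y_j')$. The mass moves along track $j$ when $(y,z)=\zeta_j(\theta)$. Let
$$V_*=\|q\|^2+q^\top v+\|v\|^2,$$
and define the compact sets
$$\Gamma=\{x\in\mathcal W:\theta=0,\ y^2+z^2=4,\ V_*=1000\},$$
$$\mathcal I=\partial\mathcal X\ \cup\ \{x\in\mathcal X:q\wedge v\le1\}\ \cup\ \bigcup_{j=1}^3\{x\in\mathcal X\cap\mathcal W:(y,z)=\zeta_j(\theta)\}.$$
Thus (3) asks us to exclude one ring of states by a bounded obstacle. We must keep all motion along the tracks and all states with angular momentum at most one.

For fixed $(\theta,y,z)$, the function $V_*$ is a convex quadratic in $\omega$ with value $\|q\|^2$ at $\omega=0$. Hence $\Gamma$ projects homeomorphically onto the circle $y^2+z^2=4$. This circle encloses $\zeta_1(0)=(-1,0)$ and $\zeta_3(0)=(1,0)$, but not $\zeta_2(0)=(0,4)$.

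The function $y_2=4\sin\theta\cos^2\theta$ has two positive humps followed by two negative humps, each of height $8/(3\sqrt3)>1$. It therefore crosses $y_3$ four times and then $y_1$ four times, always transversally. At each crossing, the strand that overtakes the other in $y$ has the larger $z$. All eight crossings thus have the same sign, and the $\zeta_j$ satisfy the hypothesis of Lemma 2(i).

We first show that the specification is attainable.

**Theorem 1.** In Example 1, $V_*$ is an exponential CLF. There is a smooth strict CBF $b_*$, equal to $-1$ on $\Gamma$ and to $1$ on $\mathcal I$, that is relaxed compatible with $V_*$ through a smooth witness.

*Proof.* We begin with $d=0$. We have $V_*\ge\|x\|^2/2$, and $u=-q-v$ gives $\dot V_*=-V_*$.

Define
$$Q_0=y^2-yz+z^2,$$
$$Q_j=(y-y_j)^2+(y-y_j)(z-y_j')+(z-y_j')^2,\qquad j=1,2,3.$$
Since $|y_j|\le2$ and $|y_j'|\le4$, we have $Q_0\le28$ along the tracks. Choose $\delta>0$ so small that the three tubes $\{Q_j\le2\delta\}$ are disjoint, lie in $\{Q_0<47\}$ and miss $\Gamma$.

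Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Set
$$\rho=\chi(48-Q_0)\prod_{j=1}^3\chi(Q_j/\delta-1),\qquad\psi(t)=\chi(t-999)\chi(1001-t),$$
$$b_*=1-2\rho\,\psi(V_*)\ \text{ on }\mathcal W,\qquad b_*=1\ \text{ elsewhere}.\tag{6}$$

The product $\rho\psi(V_*)$ vanishes outside
$$\mathcal N=\{x\in\mathcal W:Q_0\le48,\ |V_*-1000|\le1\}.$$
On $\mathcal N$ we have $|y|,|z|\le8$, so $2\le\|q\|\le18$. We also have $\|x\|^2\le2002$, and $V_*\le(\|q\|+\|v\|)^2$ gives $\|v\|>13$. Therefore
$$q\wedge v=\frac{\|v\|\,\|q\|^2}{\sqrt{z^2+\|q\|^2}}>6\quad\text{on }\mathcal N.$$
So $\mathcal N$ is a compact subset of $\mathcal W\cap\operatorname{Int}(\mathcal X)$. It follows that $b_*$ is smooth and has the stated values on $\Gamma$ and $\mathcal I$.

On $\mathcal N$,
$$\omega\,\partial_\omega V_*=V_*-\|q\|^2+\|v\|^2>0.$$
Hence the Jacobian of $(z,V_*)$ with respect to $v$ is invertible, and smooth feedback can assign $\dot z$ and $\dot V_*$ independently near $\mathcal N$. Assign $\dot z=\omega\,a(\theta,y,z)$, where $a$ is smooth and
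$$a=\begin{cases}z-y&\text{on }\{47\le Q_0\le48\},\\ y_j''-(y-y_j)-(z-y_j')&\text{on }\{\delta\le Q_j\le2\delta\}.\end{cases}$$
On these disjoint shells, direct computation gives $\dot Q_0=\omega Q_0$ and $\dot Q_j=-\omega Q_j$, respectively. Thus $\dot\rho\le0$ on $\mathcal N$, with strict inequality where $0<\rho<1$.

Assigning $\dot V_*=0$ gives $\dot b_*=-2\psi\dot\rho\ge0$. Assigning instead $\dot V_*=-\psi'(V_*)$ gives
$$\dot b_*=-2\psi\dot\rho+2\rho(\psi')^2.$$
On $\mathcal Z(b_*)$ we have $\rho\psi=1/2$, so both factors are positive and at least one is below one. Since $\psi'\ne0$ wherever $0<\psi<1$, the last expression is positive. The second assignment shows that $b_*$ is a strict CBF, and the first is then a witness.

For small $d$, the feedback $u=-q-v$ still gives $\dot V_*\le-V_*/2$. We can also assign the same values to $\dot z$ and $\dot V_*$ as before. The derivatives $\dot Q_0,\dots,\dot Q_3$ change by $O(\|d\|)$ on $\mathcal N$, so their signs on the shells persist and the argument applies unchanged. ∎

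### 3.2 Boundary Dynamics Characterization

In (6), an open piece of $\mathcal Z(b_*)$ lies in a level set of $V_*$. The next theorem explains why such a large intersection is needed.

**Theorem 2.** In Example 1, let $(V,b)$ be a relaxed compatible pair satisfying (3), with witness $u_b$. Then there are a constant $c$ and a compact set
$$\Lambda\subset\mathcal Z(b)\cap\{V=c\},$$
invariant under the closed loop with $u_b$, with the following property. Let $P$ be the backward return map of $\Lambda_0=\Lambda\cap\{\theta=0\}$. For every finite set $E$, there is a compact $K\subset\Lambda_0\setminus E$ with $P(K)=K$ and $\operatorname{ent}(P|_K)>0$.

*Proof. Step 1: A flow in the obstacle.* By (3), the compact set $\mathcal O=\{x\in\mathcal X:b\le0\}$ contains $\Gamma$ and misses $\mathcal I$. In particular, it lies in $\operatorname{Int}(\mathcal X)\setminus\{0\}$. Choose $\gamma>0$ such that $u_V$ gives $\dot V\le-\gamma$ on $\mathcal O$, and use the Lipschitz feedback
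$$u=(1-\vartheta)u_b+\vartheta u_V,\qquad\vartheta=\min\{1,\,2C|b|/\gamma\}.$$
It equals $u_b$ on $\mathcal Z(b)$. By (2), for some $C'>0$,
$$\dot b\ge-C'|b|\ \text{ on }\mathcal X,\qquad\dot V\le-\min\{C|b|,\gamma\}\ \text{ on }\mathcal O.\tag{7}$$
By the first inequality, $b$ cannot pass from a positive value to zero in finite time. Hence $\mathcal O$ is backward invariant. By (5), following the flow backward through an angle $2\pi$ defines a continuous injective map $P$ of $\mathcal O_0=\mathcal O\cap\{\theta=0\}$ into itself.

*Step 2: The homotopy class of $P$.* Let $\operatorname{pr}(x)=(y,z)$ and $\varphi=\Phi_0\circ\operatorname{pr}:\mathcal O_0\to\mathbb P$. Parametrize the trajectory from $Px$ to $x$ as $x_\theta$, $0\le\theta\le2\pi$. It misses $\mathcal I$, so $\Phi_\theta(\operatorname{pr}x_\theta)$ is defined. This gives a homotopy from $\varphi\circ P$ to $\Phi_{2\pi}\Phi_0^{-1}\circ\varphi$. By Lemma 2(i), $\varphi\circ P$ is homotopic to $\bar M\circ\varphi$.

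Consider the compact double cover
$$\tilde{\mathcal O}=\{(x,\tau)\in\mathcal O_0\times\mathbb T^2:\tau\text{ projects to }\varphi(x)\}.$$
Lift the homotopy path from $\bar M\varphi(x)$ to $\varphi(Px)$, starting at $M\tau$. Let $\Delta(x,\tau)\in\mathbb R^2$ be the displacement along this lift. Then $\Delta$ is continuous, and
$$\tilde P(x,\tau)=\big(Px,\ M\tau+\Delta(x,\tau)\big)$$
is a continuous injective map of $\tilde{\mathcal O}$ into itself.

*Step 3: A factor onto the torus.* Let $\lambda$ and $\lambda^{-1}$ be the eigenvalues of $M$, with $|\lambda|>1$. Split $\Delta=\Delta^u+\Delta^s$ along the corresponding eigenlines, and define
$$H=\tau+\sum_{k\ge0}\lambda^{-k-1}\Delta^u\circ\tilde P^k:\ \tilde{\mathcal O}\to\mathbb T^2.$$
The series converges uniformly, and $H\circ\tilde P=MH+\Delta^s$. Therefore
$$H\circ\tilde P^N=M^NH+\sum_{k=1}^N\lambda^{1-k}\Delta^s\circ\tilde P^{N-k}.\tag{8}$$

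By Lemma 2(ii), $\Gamma$ lifts to a loop $\tilde\Gamma$ whose image under $\tau$, and hence under $H$, is non-contractible. The lift of $H(\tilde\Gamma)$ to $\mathbb R^2$ is a curve invariant under a nonzero integer translation. The stable eigenline has irrational slope, so this curve meets every line parallel to it. We can thus choose $\tilde x\in\tilde\Gamma$ with $H(\tilde x)$ on the stable line of a point whose forward orbit is dense. The sequence $M^NH(\tilde x)$ then accumulates at every point of $\mathbb T^2$.

Let $\tilde L$ be the limit set of $\tilde P^N\tilde x$. The map $\tilde P$ restricts to a homeomorphism of $\tilde L$. On $\tilde L$, put
$$h=H-\sum_{k\ge1}\lambda^{1-k}\Delta^s\circ\tilde P^{-k}.$$
Then $h$ is continuous and $h\circ\tilde P=Mh$.

If $\tilde P^{N_i}\tilde x\to p$, injectivity and compactness give $\tilde P^{N_i-k}\tilde x\to\tilde P^{-k}p$ for each $k$. By (8), $M^{N_i}H(\tilde x)\to h(p)$. Passing to subsequences, we obtain every point of $\mathbb T^2$ in this way, so $h$ is onto.

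*Step 4: Locating the invariant set.* Let $x\in\Gamma$ be the projection of $\tilde x$, and let $\Lambda$ be the limit set of its backward trajectory. By (7), $V$ is monotone and bounded along this trajectory, so $V$ equals a constant $c$ on $\Lambda$. Since $\Lambda$ is invariant, $\dot V=0$ there, and (7) gives $\Lambda\subset\mathcal Z(b)$. The set $\tilde L$ projects into $\Lambda_0$.

Given a finite set $E$, let $\tilde E$ be its preimage in $\tilde L$. Lemma 1(ii) provides a compact invariant set $Y\subset\mathbb T^2$ of positive entropy that misses $h(\tilde E)$. Let $K$ be the projection of $h^{-1}(Y)$ to $\Lambda_0$. It is compact and invariant, and it misses $E$. The projection is at most two-to-one, so Lemma 1(i) gives $\operatorname{ent}(P|_K)\ge\operatorname{ent}(M|_Y)>0$. ∎

### 3.3 Regularity Analysis

We now show that analytic functions cannot accommodate the set $\Lambda$. The feedbacks are still only assumed to be Lipschitz.

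**Theorem 3.** In Example 1, no relaxed compatible pair with $V$ and $b$ both analytic satisfies (3).

*Proof.* Suppose that such a pair exists. Take $c$ and $\Lambda$ from Theorem 2, and let $Z=\mathcal Z(b)\cap\{V=c\}$. This is a compact analytic subset of $\mathcal W\cap\operatorname{Int}(\mathcal X)$.

*Step 1: $Z$ has dimension at most two.* A CLF has no critical point in $\mathcal X\setminus\{0\}$. Hence $\{V=c\}$ is an analytic hypersurface in $\operatorname{Int}(\mathcal X)\setminus\{0\}$.

If $Z$ had a three-dimensional stratum, then $b$ would vanish on an open subset of this hypersurface, and thus on a whole component of it. That component is closed in $Z$, so it is compact. By the Jordan–Brouwer theorem, it bounds a bounded domain $\Omega\subset\mathcal X$.

A ray from the origin inside $\{v=0\}$ misses $\mathcal W$, so $0\notin\operatorname{cl}(\Omega)$. Since $V$ is constant on $\partial\Omega$, it has a critical point in $\Omega$. This is a contradiction.

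*Step 2: Choice of sections.* On each two-dimensional stratum of $Z$, either $\theta$ is constant or all its level sets have dimension at most one. Hence, with finitely many exceptions, the slices $Z\cap\{\theta=\text{const}\}$ consist of vertices and arcs as in Lemma 3.

By (5), we may use $\theta$ as time on $\Lambda$. The coordinates $\xi=(y,z,\omega)$ then obey a differential equation whose right-hand side has some Lipschitz constant $L$ on $\Lambda$. Choose non-exceptional angles
$$\theta_0>\theta_1>\dots>\theta_N=\theta_0-2\pi,\qquad e^{L(\theta_i-\theta_{i+1})}\le3/2.$$
By Grönwall's inequality, the transition map $T_i$ from $\theta_i$ to $\theta_{i+1}$ on $\Lambda$ satisfies
$$\|(T_i\xi-T_i\xi')-(\xi-\xi')\|\le\tfrac12\|\xi-\xi'\|.\tag{9}$$
In particular, it turns every chord by at most $30^\circ$.

*Step 3: Local monotonicity.* Suppose that $\xi$ and $T_i\xi$ lie on arcs, oriented by unit tangents $t$ and $t'$ at these points. Take two points of $\Lambda$ on the first arc, in increasing order and sufficiently close to $\xi$. Their chord is within $5^\circ$ of $t$, and the chord of their images is within $5^\circ$ of one of $\pm t'$.

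By (9), this one of $\pm t'$ is within $40^\circ$ of $t$. At most one sign has that property, so the sign is the same for all such pairs. Thus $T_i$ is monotone near $\xi$.

Let $E$ consist of the points of $\Lambda\cap\{\theta=\theta_0\}$ whose trajectory meets a vertex at one of $\theta_0,\dots,\theta_N$. This set is finite, and the return map $T_{N-1}\cdots T_0$ is locally monotone outside it.

The flow conjugates this return map to $P$. By Theorem 2, it has a compact invariant set of positive entropy that misses $E$. Identifying the arcs of the slice with disjoint open intervals of $\mathbb R$, we contradict Lemma 4. ∎

Besides polynomials, Theorem 3 excludes rational functions without poles in $\mathcal X$, finite Gaussian kernel expansions, and neural networks with $\tanh$ or softplus activations.

## 4 Piecewise Polynomial CLF & Polynomial CBF Design

The preceding proof breaks down once $V$ may be constant on open pieces of $\mathcal Z(b)$. In this section we show that this freedom suffices for a broad class of systems.

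**Assumption 1.** Along every trajectory segment of (1) generated by a smooth input, the adjoint equation
$$\dot p=-\big(\partial_x(f+gu)\big)^\top p$$
has no nonzero solution with $g^\top p\equiv0$.

This says that the linearization along each segment is controllable. For linear systems it is the Kalman rank condition.

The flat pieces will be produced by one bivariate spline.

**Lemma 5.** Let $\mathcal C\subset\mathbb R$ be compact with measure zero, and let $\ell>0$ and $k\ge2$. There are an open set $J\supset\mathcal C$ and a piecewise polynomial $C^k$ function $R(t,r)$ such that:

1. $0\le R_t\le1$, $|R_r|\le\ell R_t$ and $|R-t|\le\ell$ everywhere;
2. $R=t$ for $r\le-1$;
3. $R_r=0$ for $r\ge2$, and $R_t=0$ for $r\ge2$ and $t\in J$.

*Proof.* Cover $\mathcal C$ by the interiors of finitely many disjoint intervals $[a_i,a_i+\ell_i]$, in increasing order and of total length at most $\ell$. Put $L_0=0$, $L_i=\ell_1+\dots+\ell_i$ and $c_i=a_i-L_{i-1}$. The $c_i$ are strictly increasing. With $\bar r=\min\{1,\max\{0,r\}\}$, define
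$$R^0(t,r)=t-\sum_i\big[(t-c_i-\bar rL_{i-1})_+-(t-c_i-\bar rL_i)_+\big].$$
This function equals $c_i$ when $c_i+\bar rL_{i-1}\le t\le c_i+\bar rL_i$, and has the form $t-\bar rL_j$ elsewhere. Hence it satisfies property 1 almost everywhere. It equals $t$ for $r\le0$. For $r\ge1$, it is independent of $r$ and constant on each covering interval.

Let $R$ be the convolution of $R^0$ with an even, nonnegative, $C^k$ tensor-product B-spline of unit mass. Then $R$ is piecewise polynomial and inherits property 1. Properties 2 and 3 hold when the B-spline has sufficiently small support. ∎

**Theorem 4.** Let system (1) satisfy Assumption 1. Let $V$ be a smooth exponential CLF and $b$ a smooth strict CBF with $\mathcal Z(b)\subset\operatorname{Int}(\mathcal X)\setminus\{0\}$. Suppose that they are relaxed compatible through a smooth witness.

Then, for all $k\ge2$ and $\eta>0$, there are a polynomial strict CBF $\hat b$ and a piecewise polynomial $C^k$ exponential CLF $\hat V$ that are relaxed compatible through a smooth witness and satisfy
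$$\|\hat b-b\|_{C^1}<\eta,\qquad\|\hat V-V\|_{C^0}<\eta.$$

*Proof.* We first make the inequalities strict away from a null set of levels. We then flatten the CLF near those levels and approximate.

*Step 1: The tight set.* Let $D$ be the compact set of points of $\mathcal Z(b)$ at which no input gives $\dot b>0>\dot V$. At such a point, consider the affine set of attainable values $(\dot b,\dot V)$. It meets the closed quadrant $\{\dot b\ge0,\ \dot V\le0\}$ but not its interior. It also meets each of the half-planes $\{\dot b>0\}$ and $\{\dot V<0\}$. It is therefore a line through the origin with positive slope.

Consequently, the field
$$G=\frac{gg^\top\nabla b}{\|g^\top\nabla b\|^2}$$
is defined near $D$, where it satisfies $Gb=1$ and $GV>0$. Its flow gives product coordinates $(\varpi,b)$ near $D$, with $\varpi$ the projection onto $\mathcal Z(b)$. In these coordinates, $V=V\circ\varpi+\nu b$ with $\nu$ smooth and positive.

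Fix a product neighbourhood $U'$ of $D$ whose closure lies in this region and in $\operatorname{Int}(\mathcal X)\setminus\{0\}$. Fix also an open $U\supset D$ with closure $\bar U\subset U'$. Both may be empty if $D$ is. Extend $\nu$ smoothly from $U'$ to $\mathcal X$, and put
$$w=V-\nu b,\qquad F=f+gu_b.$$
Then $Gw=0$ on $U'$, and $Fw=FV-\nu Fb\le0$ on $\mathcal Z(b)\cap U'$.

*Step 2: Damping.* Let $e=(GFw)\circ\varpi$ on $U'$, extended smoothly so as to vanish near the origin. Put $b_1=b+\varepsilon e$ for small $\varepsilon>0$. On $U'$, define the closed-loop field
$$X=F-gg^\top\nabla w+\mu G,$$
with the function $\mu$ chosen so that $Xb_1=0$. This is possible because $Gb_1=1$.

On $U'$ we have
$$Xw=Fw-\|g^\top\nabla w\|^2,\qquad Fw=(Fw)\circ\varpi+eb+O(b^2).$$
Since $b=-\varepsilon e$ on $\mathcal Z(b_1)$, for small $\varepsilon$ we obtain
$$Xw\le(Fw)\circ\varpi-\frac\varepsilon2e^2-\|g^\top\nabla w\|^2\le0\quad\text{on }\mathcal Z(b_1)\cap U'.\tag{10}$$

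Suppose that $Xw=0$ at a point of this set. Then $e$, $b$, $Fw$ and $g^\top\nabla w$ all vanish there. The point maximizes $Fw$ on $\mathcal Z(b)\cap U'$, and the transverse derivative $GFw=e$ is zero. Hence $\nabla(Fw)=0$, and so $\nabla(Xw)=0$.

Along an orbit segment of $X$ consisting of such points, $p=\nabla w$ therefore satisfies
$$\dot p=-(\partial X/\partial x)^\top p,\qquad g^\top p=0.$$
The derivative of the feedback drops out because $g^\top p=0$. Assumption 1 then gives $\nabla w=0$ along the segment.

*Step 3: Averaging.* Let $X^t$ be the flow of $X$. For small $T>0$, set
$$w_1=\frac1T\int_0^Tw\circ X^t\,dt$$
near $\bar U$, and join this function to $w$ by a fixed cutoff supported in $U'$. Then $w_1\to w$ in $C^2$ as $T\to0$.

On $\mathcal Z(b_1)\cap\bar U$, (10) gives $Xw_1=(w\circ X^T-w)/T\le0$. By Step 2, equality at a point implies $b=0$, $\nabla w=0$ and $w_1=w$ there. In that case $\nabla V=\nu\nabla b$, so the point belongs to $D$.

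Let $\mathcal C$ be the set of critical values of $w$ on $\mathcal X$. It is compact, and it has measure zero by Sard's theorem. We have shown that, for $x\in\mathcal Z(b_1)\cap\bar U$,
$$Xw_1(x)<0\quad\text{if }x\notin D\text{ or }w_1(x)\notin\mathcal C.\tag{11}$$

Put $V_1=w_1+\nu b_1$, which equals $V$ near the origin. Choose $\varepsilon$ and then $T$ so small that $(V_1,b_1)$ is within $\eta/3$ of $(V,b)$ in $C^2$ and the following hold:

(a) $V_1$ is an exponential CLF with feedback $u_V$, and $b_1$ is a strict CBF with $\mathcal Z(b_1)\subset\operatorname{Int}(\mathcal X)\setminus\{0\}$.

(b) Every point of $\mathcal Z(b_1)\setminus U$ admits an input with $\dot b_1>0>\dot V_1$.

(c) $G(\nu b_1)>|Gw_1|$ on $\bar U$.

These properties hold for the original functions and persist by compactness. Near the origin, the exponential CLF inequalities persist under any $C^2$-small change with zero value and gradient at $0$, as in [5].

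*Step 4: Flattening and approximation.* Take a smooth function $\kappa$ with $\kappa=3$ on $D$ and $\kappa=-2$ outside $U$. By (11) and (c), there is $\ell\in(0,\eta/3)$ such that
$$Xw_1+\ell|X\kappa|<0\quad\text{on }\mathcal Z(b_1)\cap\bar U\cap\{\kappa\le2\},\tag{12}$$
$$G(\nu b_1)>|Gw_1|+\ell|G\kappa|\quad\text{and}\quad V_1>\ell\quad\text{on }\bar U.\tag{13}$$
Take $R$ and $J$ from Lemma 5. By (11),
$$Xw_1<0\quad\text{on }\mathcal Z(b_1)\cap\bar U\cap\{w_1\notin J\}.\tag{14}$$

Approximate $w_1,\nu,b_1,\kappa$ in $C^2$ by polynomials $\hat w,\hat\nu,\hat b,\hat\kappa$. Subtracting a small affine function from $\hat w$, we arrange that $\hat w+\hat\nu\hat b$ has zero value and gradient at the origin. Define
$$\hat V=R(\hat w,\hat\kappa)+\hat\nu\hat b,\qquad\hat X=X-\frac{X\hat b}{G\hat b}\,G.$$
The field $\hat X$ is a closed-loop field, and it is uniformly close to $X$ on $\bar U$.

Conditions (12)–(14) are strict inequalities on compact sets defined by closed conditions. For sufficiently close approximations, they and (a), (b) therefore hold for the hatted data, with $\hat w+\hat\nu\hat b$ in place of $V_1$. The required error bounds also hold. Moreover, $\{x\in\mathcal X:\hat\kappa\ge-1\}$ is a compact subset of $U$, and $\hat V=\hat w+\hat\nu\hat b$ outside it.

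*Step 5: Verification.* By (13) and Lemma 5, $\hat V>0$ and $G\hat V>0$ on $\bar U$. Take a cutoff supported in $U$ and equal to one where $\hat\kappa\ge-1$. Subtract from $f+gu_V$ a large multiple of this cutoff times $G$. Together with (a), this shows that $\hat V$ is an exponential CLF.

On $\mathcal Z(\hat b)\cap\bar U$ we have $\hat X\hat b=0$ and
$$\hat X\hat V=R_t\,\hat X\hat w+R_r\,\hat X\hat\kappa.$$
There are three cases.

1. If $\hat\kappa\le2$, then $\hat X\hat V\le R_t(\hat X\hat w+\ell|\hat X\hat\kappa|)\le0$ by (12).
2. If $\hat\kappa>2$ and $\hat w\notin J$, then $R_r=0$, and $\hat X\hat V\le0$ by (14).
3. If $\hat\kappa>2$ and $\hat w\in J$, then $R_t=R_r=0$.

Near each remaining point of $\mathcal Z(\hat b)$, property (b) supplies a constant input satisfying both inequalities. Since the inequalities are affine in the input, a partition of unity combines these inputs and the feedback of $\hat X$ into a smooth witness. ∎

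When $D$ is empty, $\hat V$ is itself polynomial on $\mathcal X$. Pieces are thus needed only when compatibility is not strict, which is the case that motivates [1].

## 5 Consequences for Sum-of-Squares Design

The design problem of [1] takes a safe set $\mathcal S=\{s\ge0\}$ with $s$ polynomial and requires $\mathcal B\subseteq\mathcal S$. Our results give a gap for this problem that does not depend on the degrees.

**Corollary 1.** For the planar double integrator on $\mathcal X=\{\|x\|\le50\}$, there are a polynomial $s$ with $\{s\le0\}\subset\operatorname{Int}(\mathcal X)\setminus\{0\}$ and a number $\varepsilon_0>0$ such that:

1. The polynomial $s$ is a strict CBF and is relaxed compatible with a piecewise polynomial exponential CLF. Thus $\mathcal B=\mathcal S\cap\mathcal X$ is attainable.
2. Every analytic relaxed compatible pair with $\mathcal B\subseteq\mathcal S$ has $b\le0$ at some state of $\mathcal X$ at distance at least $\varepsilon_0$ from the unsafe set.

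In particular, statement 2 holds for every solution of the SOS program of [1] with these data, at all degrees.

*Proof.* Apply Theorem 4 to $(V_*,b_*)$ with $\eta<1$, and put $s=\hat b$. Then $s<0$ on $\Gamma$ and $s>0$ on $\mathcal I$.

In Step 4 of that proof, we may also make $\hat b$ positive outside $\mathcal X$. Indeed, it is positive on a shell $50\le\|x\|\le r_2$ for some $r_2>50$. Choose $r_1\in(50,r_2)$ and add $(\|x\|^2/r_1^2)^N$ before forming $\hat V$. For large $N$, this term is $C^2$-small on $\mathcal X$ and dominates $\hat b$ on $\|x\|\ge r_2$. This proves statement 1.

Let $\varepsilon_0$ be the distance between the disjoint compact sets $\mathcal I$ and $\{s\le0\}$. If $\mathcal B\subseteq\mathcal S$, then $b<0$ on $\Gamma$. For an analytic pair, Theorem 3 then gives a point of $\mathcal I$ at which $b\le0$. ∎

In this instance $V_*$ is a quadratic CLF and $s$ is a polynomial CBF. The gap comes entirely from requiring two polynomials to be relaxed compatible.

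## 6 Conclusion

We have shown that polynomial design under relaxed compatibility is incomplete, even for a controllable linear plant on a compact domain. In our example, the obstruction covers all analytic pairs and persists under small drift perturbations. Under the assumptions of Theorem 4, a polynomial CBF and a CLF built from polynomials and one spline always suffice.

The gap is measured by distance from the unsafe set, and we have not proved a loss of volume. Theorem 4 gives no bound on the degrees or on the number of pieces. Such bounds, and the effect of input constraints, remain open.
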